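\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\newcommand{\one}[1]{{\mathbbm{1}}_{{#1}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\med}{med}

\title{Monte Carlo testing with a data-dependent number of MCMC steps: the sharp price of peeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

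\begin{abstract}
A p-value computed from Markov chains started at the observed data can be valid up to a factor of $2$ even if the chains have not mixed, provided that the number of steps is fixed in advance. But an analyst who does not know the mixing time will usually decide how long to run after seeing the output. We determine the cost of doing so. Consider any reversible chain, run for an even number of steps, and any prespecified statistic. If the run length may be chosen freely up to a large horizon $S$, then with sufficiently many parallel chains the worst-case Type-I error at nominal level $\alpha$ is, up to universal constants,
\[
\min\big\{1,\ \alpha\,\log^{1/3}(e/\alpha)\,\log S\big\}.
\]
With $m$ chains, the same formula holds with $\alpha+(\log S)/m$ in place of $\alpha$. The guarantee needs no mixing assumption, and its dependence on $S$ is exponentially better than the union bound. It yields p-values that remain valid under continuous monitoring, and it separates two samplers for non-reversible chains that have the same guarantee at any fixed run length. The exponent $1/3$ comes from a sharp bound on the entropy cost of slowing down a reversible chain, and is attained by a chain built from the Airy function.
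\end{abstract}

\section{Introduction}
Suppose that we observe $X\in\cX$ and want to test $H_0:X\sim Q_0$, rejecting for large values of a prespecified statistic $T:\cX\to\R$. We cannot sample from $Q_0$, but we can simulate a Markov kernel $K$ that preserves it. A natural approach is to start $m$ independent chains at $X$. Writing $X_i^{(s)}$ for the state of chain $i$ after $s$ steps, we compute
\begin{equation}\label{eqn:pm}
p_m^{(s)}=\frac{1+\sum_{i=1}^m\One{T(X_i^{(s)})\geq T(X)}}{m+1}.
\end{equation}
As $m\to\infty$, this converges to the derandomized p-value
\[
p_\infty^{(s)}=K^s\big(\{T\geq T(X)\}\mid X\big).
\]

\citet{BR} call a kernel \emph{forward--backward} if, under the null, the data and a copy drawn from the kernel are i.i.d.\ given some latent variable. The main example is $K=\pi^2$ for a reversible kernel $\pi$. For this choice they prove that
\begin{equation}\label{eqn:BR}
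\PP{p_m^{(s)}\leq\alpha}\leq2\alpha\quad\textnormal{for each fixed $s$},
\end{equation}
however slowly the chain mixes.

\subsection{Choosing the number of steps}
A guarantee like~\eqref{eqn:BR} is valuable because the mixing time is unknown. For the same reason, $s$ is hard to fix in advance. A short run gives copies that resemble $X$ and hence little power, while a long run is expensive. In practice, one runs the chains until a convergence diagnostic is passed, or until the p-value seems to settle, or perhaps until it becomes small. The reported p-value is then $p_m^{(\hat s)}$ for a data-dependent $\hat s$, and~\eqref{eqn:BR} no longer applies.

To cover every rule for choosing $\hat s\in\{1,\dots,S\}$, we must bound
\begin{equation}\label{eqn:target}
\PP{\min_{1\leq s\leq S}p_m^{(s)}\leq\alpha}.
\end{equation}
A union bound gives $2\alpha S$, which at $\alpha=0.05$ is vacuous after ten steps. We know of no better general bound in the literature, and the usual tools do not supply one. The sequence $p_\infty^{(s)}$ is not a martingale. The distributions $K^s(\cdot\mid X)$ and $K^{s+1}(\cdot\mid X)$ can be nearly singular, so neighboring run lengths cannot be compared in total variation. Finally, the maximal theorems for reversible chains \citep{Stein,Rota} concern $K^sf$ for one fixed function $f$, whereas here the function $\One{T\geq T(X)}$ changes with the starting point.

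\subsection{Our contributions}
We find the worst-case value of~\eqref{eqn:target} up to universal constants, for every $m$ and every sufficiently long horizon. For $m=\infty$, each doubling of the horizon eventually costs $\alpha\log^{1/3}(e/\alpha)$ in Type-I error. In particular, in the worst case it takes
\[
\exp\left\{\Theta\left(\frac{1}{\alpha\log^{1/3}(1/\alpha)}\right)\right\}
\]
steps of peeking to raise the Type-I error to a constant as $\alpha\to0$, whereas the union bound protects only the first $O(1/\alpha)$ steps. Along the way, we show that the path $s\mapsto p_\infty^{(s)}$ has a universal modulus of continuity on the scale of $\log s$.

\section{Theoretical guarantees}
Throughout, $\cX$ is a standard Borel space and $X\sim Q_0$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We call a kernel $K$ \emph{positive} if
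\begin{equation}\label{eqn:positive}
\textnormal{$K$ is reversible with respect to $Q_0$, and $\langle f,Kf\rangle\geq0$ for all $f\in L^2(Q_0)$.}
\end{equation}
Any forward--backward kernel is positive: if $Y$ is the latent variable, then $\langle f,Kf\rangle=\E[\E[f(X)\mid Y]^2]$.

\subsection{A guarantee for any choice of run length}
Our main result bounds the Type-I error simultaneously over all run lengths.

\begin{theorem}\label{thm1}
Let $\alpha\in(0,1)$, $S\geq2$ and $m\in\{1,2,\dots,\infty\}$, and define
\begin{equation}\label{eqn:beta}
\beta=\min\left\{1,\ \alpha+\frac{\log S}{m}\right\},\qquad\ell=\log(e/\beta).
\end{equation}
For any positive kernel $K$ and any statistic $T$,
\[
\PP{\min_{1\leq s\leq S}p_m^{(s)}\leq\alpha}\leq C\beta\,\min\left\{\ell\log S,\ \ \ell^2+\ell^{1/3}\log S\right\}.
\]
\end{theorem}
\noindent When $m\geq(\log S)/\alpha$, we have $\beta\leq2\alpha$, so the Monte Carlo noise affects only the constant. When $\log S\geq\ell^{5/3}$, the bound is of order $\beta\ell^{1/3}\log S$.

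\subsection{A matching lower bound}
In this last regime the bound cannot be improved, even for the samplers in~\eqref{eqn:BR}.

\begin{theorem}\label{thm2}
In the notation of Theorem~\ref{thm1}, suppose that $\alpha\geq1/(m+1)$ and $\log S\geq\ell^{5/3}$. Then there exist a null $Q_0$, a reversible kernel $\pi$ and a statistic $T$ such that, for $K=\pi^2$,
\[
\PP{\min_{1\leq s\leq S}p_m^{(s)}\leq\alpha}\geq c\,\min\left\{1,\ \beta\ell^{1/3}\log S\right\}.
\]
\end{theorem}
\noindent The condition $\alpha\geq1/(m+1)$ says only that the test is able to reject.

\paragraph{An informal explanation of the exponent $1/3$.}
Take $m=\infty$. To inflate the error, we want many sets of probability about $\alpha$, each rejected at its own run length. A set can be rejected only once chains started in it have dispersed, since otherwise its points are ranked against each other. The sets with larger values of $T$ must not have dispersed yet, since otherwise they raise its p-value. The number of sets that fit into one doubling of time is therefore determined by how abruptly a reversible chain can disperse.

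A set of probability $\alpha$ starts with relative entropy about $\ell$. Suppose that it has dispersed in the $L^2$ sense by time $t$. Some trajectories always lag behind the others, and the $L^2$ norm is sensitive to them. Accounting for these trajectories shows that the relative entropy at time $(1-x)t$ is already $O(1+\ell x^3)$. Dispersal thus takes a fraction $\ell^{-1/3}$ of the elapsed time, which leaves room for $\ell^{1/3}$ sets.

\subsection{Regularity of the p-value path}
The proof of Theorem~\ref{thm1} uses the following result.

\begin{theorem}\label{thm3}
For any positive kernel $K$, any statistic $T$, and any integers $r,s\geq1$,
\[
\E\left[\max_{s\leq s'\leq s+r}\big|p_\infty^{(s')}-p_\infty^{(s)}\big|\right]\leq C\,(r/s)^{1/4}.
\]
\end{theorem}
\noindent This also carries a practical warning. Under the null, extending a run by a small fraction typically changes the p-value very little, whether or not the chain has mixed. Stability of this kind is therefore not evidence of convergence.

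\section{Applications}

\subsection{Reversible and non-reversible samplers}
Theorem~\ref{thm1} applies to any reversible chain monitored at even times. It applies at all times to chains that are themselves positive, such as random-scan Gibbs samplers (which are averages of orthogonal projections) and lazy reversible chains.

For a non-reversible kernel $\pi$ with time reversal $\pi^{-1}$, \citet{BR} propose two samplers, $(\pi^{-1}\circ\pi)^s$ and $\pi^s\circ\pi^{-s}$, and prove the bound $2\alpha$ for both. The first is a power of a positive kernel, so Theorem~\ref{thm1} covers it. For the second, the union bound is essentially exact.

\begin{example}\label{ex:shift}
Let $q=\lceil1/\alpha\rceil$, let $X=(U_1,\dots,U_S)$ be uniform on $\{0,\dots,q-1\}^S$, and let $T(X)=\sum_jU_jq^j$. Let $\pi$ delete the last digit and insert a fresh uniform digit at the front. Taking $s$ steps backward and then $s$ steps forward resamples $U_1,\dots,U_s$ and preserves the other digits. If $U_s=q-1$, a copy can match or exceed $T(X)$ only if its own $s$th digit is $q-1$. The derandomized p-value at run length $s$ is then at most $1/q\leq\alpha$. Hence some $s\leq S$ leads to rejection with probability at least
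\[
1-(1-1/q)^S\asymp\min\{1,\alpha S\}.
\]
\end{example}
\noindent So if the run length is not fixed in advance, one should alternate forward and backward steps.

\subsection{Continuous monitoring}
We can also remove the horizon $S$ entirely.

\begin{proposition}\label{prop:anytime}
There is a universal constant $C_*$ with the following property. For a positive kernel $K$, define
\[
\bar p^{(s)}=C_*(k+1)(k+2)\,p_\infty^{(s)}\log\big(e/p_\infty^{(s)}\big),\qquad k=\lfloor\log_2s\rfloor.
\]
Then $\PP{\bar p^{(s)}\leq\alpha\textnormal{ for some }s\geq1}\leq\alpha$ for all $\alpha\in(0,1)$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:anytime}]
The map $x\mapsto x\log(e/x)$ is an increasing bijection of $[0,1]$. So by Proposition~\ref{prop:octave} below, the range $2^k\leq s<2^{k+1}$ contributes at most $\alpha/((k+1)(k+2))$ if $C_*$ is large enough. These terms sum to $\alpha$.
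\end{proof}

\subsection{Hub-and-spoke sampling}
The sampler of \citet{BC89} takes $s$ steps of a reversible kernel $\pi$ from $X$ to a hub, and then $s$ steps from the hub to each copy. It is exactly valid for fixed $s$, but it does not escape our lower bound. Indeed, for $m=\infty$, the conditional mean of its p-value given $X$ is $p_\infty^{(s)}$, computed with $K=\pi^2$. Take the example of Theorem~\ref{thm2} at level $\alpha/2$, and let $\hat s=\hat s(X)$ minimize $p_\infty^{(s)}$. By Markov's inequality, the hub-and-spoke test with $\hat s$ steps rejects with probability at least
\[
\frac12\,\PP{\min_{s\leq S}p_\infty^{(s)}\leq\alpha/2}\geq c\min\big\{1,\ \alpha\log^{1/3}(e/\alpha)\log S\big\},
\]
whenever $\log S\geq\log^{5/3}(2e/\alpha)$.

\section{Proofs of main results}
We prove Theorem~\ref{thm3} first, and then Theorems~\ref{thm1} and~\ref{thm2}. We abbreviate $p^{(s)}=p_\infty^{(s)}$, which is a function on $\cX$.

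\subsection{Preliminaries}
Norms and inner products are those of $L^2(Q_0)$. A \emph{density} is a function $f\geq0$ with $\int f\,\dd Q_0=1$, and we write $\Ent(f)=\int f\log f\,\dd Q_0$ and $\KL(f\,\|\,g)=\int f\log(f/g)\,\dd Q_0$. All densities below are bounded. A positive kernel $P$ has spectrum in $[0,1]$, its powers are positive, and one step of $P$ maps the density $f$ to $Pf$.

\subsubsection{The factor of two near stationarity}
We need a version of~\eqref{eqn:BR} for a starting distribution that is only approximately stationary. The argument is in the spirit of Hoffman's eigenvalue bound for independent sets in graphs.

\begin{lemma}\label{lem:two}
Let $P$ be positive, let $f$ be a density, and let $\eta=\Ent(f)-\Ent(Pf)$. For any $\chi:\cX\to\R$, define $\rho(z)=P(\{\chi\geq\chi(z)\}\mid z)$. Then $b=\int f\One{\rho\leq\epsilon}\dd Q_0$ satisfies
\[
b^2\leq2\epsilon b+5\sqrt\eta.
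\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $h=\sqrt f$. If $W\geq0$ has mean $1$, Jensen's inequality gives $\E[W\log W]\geq-2\log\E\sqrt W\geq1-(\E\sqrt W)^2$. By homogeneity, $P(f\log f)-Pf\log Pf\geq Pf-(Ph)^2$. Integrating, we obtain the following inequality (see also \citealp{Miclo}):
\[
\eta\geq1-\|Ph\|^2\geq\langle h,(I-P)h\rangle\geq\|h-Ph\|^2.
\]
Let $B=\{\rho\leq\epsilon\}$. By the Cauchy--Schwarz inequality for the form $\langle\cdot,P\cdot\rangle$,
\[
\langle h\one{B},P(h\one{B})\rangle\geq\langle h\one{B},Ph\rangle^2\geq b^2-2\sqrt\eta.
\]
Now let $Z\sim Q_0$ and $Z'\sim P(\cdot\mid Z)$, so that $\E[(h(Z)-h(Z'))^2]\leq2\eta$. Since $(Z,Z')$ is exchangeable,
\[
\langle h\one{B},P(h\one{B})\rangle\leq2\,\E\big[h(Z)h(Z')\One{Z\in B,\ \chi(Z')\geq\chi(Z)}\big]\leq2\epsilon b+2\sqrt{2\eta},
\]
where the last step replaces $h(Z')$ by $h(Z)$. The two bounds together give the claim.
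\end{proof}
\noindent Taking $f=1$ and $P=K^s$ shows that $\PP{p^{(s)}\leq\alpha}\leq2\alpha$ for every positive $K$.

\subsubsection{The cost of slowing down a chain}
Let $\sP_t=e^{-t(I-K)}$ be the continuous-time version of a positive kernel $K$. By the spectral theorem,
\begin{equation}\label{eqn:poisson}
\|\sP_t-K^n\|\leq C/t\quad\textnormal{whenever $t\geq1$ and $|t-n|\leq1$.}
\end{equation}
For a density $g$ and a horizon $b>0$, define
\[
H_g(x)=\Ent(\sP_{b-x}g),\qquad0\leq x\leq b.
\]
This is the entropy when time $x$ remains, and it is continuous and nondecreasing in $x$. If $g=\sum_kq_kg_k$ is a finite mixture of densities, then
\begin{equation}\label{eqn:mixture}
J=\sum_kq_kH_{g_k}-H_g\ \textnormal{ is nondecreasing, and }\ 0\leq J\leq\sum_kq_k\log(1/q_k).
\end{equation}
Indeed, $J(x)=\sum_kq_k\KL(\sP_{b-x}g_k\,\|\,\sP_{b-x}g)$, so~\eqref{eqn:mixture} follows from the data processing inequality and the bound $g_k\leq g/q_k$.

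The next lemma, proved in Appendix~\ref{app:slow}, is the source of the exponent $1/3$.

\begin{lemma}\label{lem:slow}
For $u>1$, let $w(u)=(1-\sqrt{1-u^{-2}})^2/(2\sqrt{1-u^{-2}})$. For any density $g$ and any $0<y\leq b/4$,
\begin{equation}\label{eqn:slow}
H_g(y)\leq\log\|\sP_bg\|^2+\int_y^bw(x/y)\,\dd H_g(x)+3(y/b)^4H_g(b).
\end{equation}
Moreover, for every $x>0$,
\begin{equation}\label{eqn:third}
\int_0^xw(x/y)\,y^{-4}\,\dd y=\frac1{3x^3}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm3}}
We first show that for any integers $1\leq r\leq s$ and any set $A$ with $Q_0(A)>0$,
\begin{equation}\label{eqn:increment}
\left|\E\big[p^{(s+r)}-p^{(s)}\mid X\in A\big]\right|\leq6\epsilon,\quad\textnormal{where }\epsilon=\left(\frac rs\log\frac e{Q_0(A)}\right)^{1/4}.
\end{equation}
Run a chain $Z_0,Z_1,\dots$ with kernel $K$ from $Z_0\sim Q_0(\cdot\mid A)$, and let $f_i$ be the density of $Z_i$. Define
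\[
G_t(z,\lambda)=K^t(\{T\geq\lambda\}\mid z),\qquad\Lambda=T(Z_0),\qquad M_i=G_{s+r-i}(Z_i,\Lambda).
\]
Then $(M_i)_{i\leq s+r}$ is a martingale in $[0,1]$, and $\Ent(f_i)$ decreases from $\log(1/Q_0(A))$. There are at least $s/r$ multiples $j$ of $r$ in $[0,s]$, so one of them satisfies
\begin{equation}\label{eqn:pigeon}
\E\big[(M_{j+r}-M_j)^2\big]+\Ent(f_j)-\Ent(f_{j+r})\leq\epsilon^4.
\end{equation}
Fix this $j$ and write $G=G_{s-j}$, so that $M_{j+r}=G(Z_{j+r},\Lambda)$. The left side of~\eqref{eqn:increment} equals $|\E[M_j-G(Z_j,\Lambda)]|$.

The idea is to use the quantiles of $G$ as new test statistics. For $u\in(0,1)$, let $\chi_u(z)=\sup\{\lambda:G(z,\lambda)\geq u\}$. By left continuity, $G(z,\lambda)\geq u$ if and only if $\lambda\leq\chi_u(z)$. Define
\[
\rho_u(z)=K^r(\{\chi_u\geq\chi_u(z)\}\mid z),\qquad V=\E\big[(M_{j+r}-M_j)^2\mid Z_0,Z_j\big].
\]
Suppose that $M_j+\epsilon\leq u\leq G(Z_j,\Lambda)$. If also $\chi_u(Z_{j+r})\geq\chi_u(Z_j)$, then $M_{j+r}\geq u\geq M_j+\epsilon$. Hence $V\geq\epsilon^2\rho_u(Z_j)$. It follows that
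\[
\PP{M_j+\epsilon\leq u\leq G(Z_j,\Lambda)}\leq\PP{\rho_u(Z_j)\leq\epsilon}+\PP{V\geq\epsilon^3}\leq4\epsilon+\epsilon.
\]
Here the first term is bounded by Lemma~\ref{lem:two}, with $P=K^r$ and $f=f_j$, and the second by Markov's inequality, in both cases using~\eqref{eqn:pigeon}. Integrating over $u$ gives $\E[(G(Z_j,\Lambda)-M_j)_+]\leq6\epsilon$. The same argument, applied to the statistic $-\chi_u$ and the event $G(Z_j,\Lambda)<u\leq M_j-\epsilon$, bounds the negative part. This proves~\eqref{eqn:increment}.

We finish by chaining. After changing $C$, we may assume that $r\leq s$ is a power of $2$. For $0\leq k\leq\log_2r$, divide $[s,s+r]$ into $2^k$ equal intervals, and let $D_k$ be the largest absolute increment of $p^{(\cdot)}$ over one of them. Partition $\cX$ into $2^{k+1}$ sets according to the maximizing interval and the sign of its increment. Applying~\eqref{eqn:increment} to each set, and then Jensen's inequality, we get
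\[
\E[D_k]\leq6\left(\frac{r}{2^ks}\log(e2^{k+1})\right)^{1/4}.
\]
The maximum in the theorem is at most $\sum_kD_k$, whose mean is at most $C(r/s)^{1/4}$. \qed

\medskip
Exchangeability of the data and one copy gives $\E[p^{(r)}]\geq1/2$. So Theorem~\ref{thm3} provides a universal $\delta_0\in(0,1)$ such that, for every positive kernel and every statistic,
\begin{equation}\label{eqn:quarter}
\E\Big[\min_{i\in I_r}p^{(i)}\Big]\geq\frac14,\quad\textnormal{where }I_r=[r,(1+\delta_0)r]\cap\mathbb{Z}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}
Theorem~\ref{thm3} controls additive changes, which is too crude for small p-values. The following lemma transfers~\eqref{eqn:quarter} to any level $\alpha$, by applying it to a reweighted chain in the middle of the run.

\begin{lemma}\label{lem:window}
Let $r\geq1$ and $1\leq n\leq s$ be integers, and let $A=\{\min_{i\in I_r}p^{(2s+i)}\leq\alpha\}$. Let $\phi$ satisfy $0\leq\phi\leq K^{s-n}\one{A}$ and $\|\phi\|>0$. Put $h=K^n\phi$ and $\Gamma=1+\log(\|\phi\|^2/\|h\|^2)$. If $\Gamma\leq n$, then
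\[
\|h\|^2\leq64\,e^{16r\Gamma/n}\,\alpha\,Q_0(A).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\med(z)$ be the smallest median of $T$ under $K^s(\cdot\mid z)$ conditioned on $A$, with $\med(z)=0$ if $K^s(A\mid z)=0$. Since $h\leq K^s\one{A}$,
\begin{equation}\label{eqn:median}
K^s\big(A\cap\{T\geq\med(z)\}\mid z\big)\geq\frac{h(z)}2,\qquad K^s\big(A\cap\{T\leq\med(z)\}\mid z\big)\geq\frac{h(z)}2.
\end{equation}
Define
\[
\Psi(z)=\min_{i\in I_r}\int h(z')\One{\med(z')\geq\med(z)}K^i(\dd z'\mid z).
\]
Split a run from $x$ into segments $x\to z\to z'\to x'$ of lengths $s,i,s$, and count only the runs with $T(x)\leq\med(z)\leq\med(z')\leq T(x')$. For $x\in A$, the first inequality in~\eqref{eqn:median} then gives
\[
\alpha\geq\frac12\int\One{T(x)\leq\med(z)}\Psi(z)\,K^s(\dd z\mid x).
\]
Integrating over $x\in A$, and using reversibility and the second inequality in~\eqref{eqn:median},
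\begin{equation}\label{eqn:hPsi}
\alpha\,Q_0(A)\geq\tfrac14\langle h,\Psi\rangle.
\end{equation}

Next we show that $h$ varies slowly. Let $\lambda\in(0,1]$ be drawn from the normalized spectral measure of $K$ at $h$, and let $W=e\lambda^{-2n}$. Then $\E[W]\leq e^\Gamma$ and $\log W\geq2n(1-\lambda)$. Since $\log^2$ is concave on $[e,\infty)$, we get $\E[(1-\lambda)^2]\leq(\Gamma/2n)^2$. Thus
\begin{equation}\label{eqn:smooth}
\|h-Kh\|\leq\frac\Gamma{2n}\|h\|,\qquad\textnormal{and so}\qquad\langle h,Kh\rangle\geq\tfrac12\|h\|^2.
\end{equation}

Now define a new null and a new kernel by
\[
\tilde Q(\dd z)=\frac{h(z)Kh(z)}{\langle h,Kh\rangle}Q_0(\dd z),\qquad\tilde K(\dd z'\mid z)=\frac{h(z')}{Kh(z)}K(\dd z'\mid z),
\]
with $\tilde K$ arbitrary where $Kh=0$. Let $Z_0,Z_1,\dots$ be the corresponding stationary chain. The law of $(Z_0,Z_1)$ is proportional to $h(z)h(z')Q_0(\dd z)K(\dd z'\mid z)$, so $\tilde K$ is positive relative to $\tilde Q$. Let
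\[
V=\sum_{j=1}^{2r}\left(\frac{h(Z_j)}{Kh(Z_j)}-1\right)_+.
\]
By stationarity and~\eqref{eqn:smooth}, $\E[V]\leq2r\|h\|\|h-Kh\|/\langle h,Kh\rangle\leq2r\Gamma/n$. Hence $\PP{V>v}\leq1/8$ for $v=16r\Gamma/n$. Also $\prod_{j=1}^{i-1}Kh(Z_j)/h(Z_j)\geq e^{-V}$ for each $i\in I_r$. Changing measure from $K$ to $\tilde K$ therefore gives
\begin{align*}
\langle h,\Psi\rangle&\geq\langle h,Kh\rangle\cdot\E\Big[\min_{i\in I_r}\E\big[e^{-V}\One{\med(Z_i)\geq\med(Z_0)}\mid Z_0\big]\Big]\\
&\geq\tfrac12\|h\|^2\cdot e^{-v}\left(\tfrac14-\tfrac18\right).
\end{align*}
The last step uses~\eqref{eqn:quarter} for the kernel $\tilde K$ and the statistic $\med$. Together with~\eqref{eqn:hPsi}, this proves the lemma.
\end{proof}

We can now bound the cost of one doubling of the run length.

\begin{proposition}\label{prop:octave}
Let $K$ be positive, $\alpha\in(0,1)$ and $\ell=\log(e/\alpha)$. For every integer $N\geq1$,
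\[
\PP{\min_{N\leq s\leq2N}p^{(s)}\leq\alpha}\leq C\alpha\kappa
\]
holds with $\kappa=\ell$. It also holds with $\kappa=\ell^{1/3}$ if $N\geq C_1/\alpha$, for a universal constant $C_1$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:octave}]
We take $C_1$ large. If $N<C_1\ell$, then only the case $\kappa=\ell$ arises, since $\ell\leq1/\alpha$, and a union bound suffices. So assume that $N\geq C_1\ell$.

Consider windows of run lengths of the form $2s+I_r$, where $s\geq N/4$ and $r=\lceil s/\kappa\rceil$. Their left endpoints increase with $s$ in steps of at most $3$, and each has length at least $\lfloor\delta_0N/(4\kappa)\rfloor$. So $O(\kappa)$ of them cover $[N,2N]$. Fix one window, define $A$ as in Lemma~\ref{lem:window}, and let $a=Q_0(A)$. It suffices to show that $a\leq C\alpha$, and we may assume that $a\geq\alpha$.

Apply Lemma~\ref{lem:window} with $n=s$ and $\phi=\one{A}$. Then $\|h\|^2\geq a^2$ and $\Gamma\leq\ell\leq s$, so
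\[
a\leq64\,e^{32\ell/\kappa}\alpha.
\]
This settles the case $\kappa=\ell$, and also the case of bounded $\ell$. From now on, $\kappa=\ell^{1/3}$ and $\ell$ is large.

\medskip\noindent\emph{Step 1: passing to continuous time.}
Let $f=\one{A}/a$, so that $f\leq e^\ell$ and $\|f\|\leq\alpha^{-1/2}$. Let $L=s/(2r)\geq\ell^{1/3}/4$. We claim that for any $b\in[1,L]$ and $k\geq0$,
\begin{equation}\label{eqn:star}
0\leq\phi\leq\min\{\sP_{s-rb}f,\ e^k\}\quad\Longrightarrow\quad\|\sP_{rb}\phi\|\leq\tfrac14+C\sqrt{\alpha/a}\ e^{8k/b}.
\end{equation}
To see this, let $n=\lceil rb\rceil$ and $\phi'=\min\{\phi,K^{s-n}f\}$. Since $r\geq C_1/(4\alpha\ell^{1/3})$, the bound~\eqref{eqn:poisson} gives
\[
\|\sP_{rb}\phi-K^n\phi'\|\leq C\|f\|/r\leq\tfrac18.
\]
If $\|K^n\phi'\|\leq1/8$, we are done. Otherwise we apply Lemma~\ref{lem:window} to $a\phi'$. Since $\|\phi'\|^2\leq e^{\min\{k,\ell\}}$, we have $\Gamma\leq6+\min\{k,\ell\}\leq n$. The lemma gives $\|K^n\phi'\|^2\leq64e^{16(k+6)/b}\alpha/a$, which proves~\eqref{eqn:star}.

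\medskip\noindent\emph{Step 2: an inequality for the entropy.}
Measuring time in units of $r$, define $H(x)=\Ent(\sP_{s-rx}f)$ for $x\in[0,L]$. Note that
\begin{equation}\label{eqn:HL}
H(x)\leq\ell\leq64L^3.
\end{equation}
Let $x_0\geq1$ be a universal constant to be chosen in Step 3. We may assume that $L\geq x_0$. Set
\[
M=\max_{x_0\leq x\leq L}H(x)/x^3.
\]
Our goal is to bound $M$. Until $x_0$ is chosen, the constants $C$ do not depend on it.

Fix $Y\in[x_0,L/8]$, and let $b=\min\{L,8Y^{5/4}\}$ and $g=\sP_{s-rb}f$. We split $g$ according to its size. For integers $k\geq0$, write $g\One{\lceil(\log g)_+\rceil=k}=q_kg_k$, where $g_k$ is a density, omitting the terms with $q_k=0$. Then
\[
\bar k:=\sum_kkq_k\leq H(b)+2,\qquad\bar q:=\sum_kq_k\log(1/q_k)\leq\bar k/b+\log(2b).
\]
The second bound holds by comparing $(q_k)$ with the distribution $(1-e^{-1/b})e^{-k/b}$. By~\eqref{eqn:star},
\[
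\log\|\sP_{rb}g_k\|^2\leq C+16k/b+2\log(1/q_k).
\]
Inequality~\eqref{eqn:slow} does not depend on the unit of time. Apply it to each $g_k$, average with weights $q_k$, and use~\eqref{eqn:mixture}. For every $y\in[Y,2Y]$, we obtain
\[
H(y)\leq\int_y^bw(x/y)\,\dd(H+J)(x)+C+16\bar k/b+3\bar q+3(y/b)^4H(b),
\]
where $J$ is nondecreasing and $0\leq J\leq\bar q$.

Since $H(b)\leq Mb^3$, both $\bar k/b$ and $\bar q$ are at most $C(1+M)Y^{5/2}$. The final term is at most $CMY^{11/4}$ if $b=8Y^{5/4}$, and by~\eqref{eqn:HL} it is at most $CY^4/L$ if $b=L$. Multiply by $y^{-4}$ and integrate over $[Y,2Y]$. By~\eqref{eqn:third}, the term involving $J$ contributes at most $\bar q/(3Y^3)$. Therefore
\begin{equation}\label{eqn:block}
\int_Y^{2Y}\left(H(y)-\int_y^Lw(x/y)\,\dd H(x)\right)\frac{\dd y}{y^4}\leq C(1+M)Y^{-1/4}+\frac{CY}L.
\end{equation}

\medskip\noindent\emph{Step 3: the entropy is at most cubic.}
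Let $z\in[x_0,L/8]$, and choose $z'=2^iz\in(L/8,L/4]$. Sum~\eqref{eqn:block} over $Y=z,2z,\dots,z'/2$ and use~\eqref{eqn:third} again, to get
\[
\int_z^{z'}\frac{H(y)}{y^4}\,\dd y\leq\int_z^L\frac{\dd H(x)}{3x^3}+C(1+M)z^{-1/4}+C.
\]
Integration by parts gives
\[
\int_z^L\frac{\dd H(x)}{3x^3}=\frac{H(L)}{3L^3}-\frac{H(z)}{3z^3}+\int_z^L\frac{H(x)}{x^4}\,\dd x.
\]
The two integrals over $[z,z']$ cancel exactly. Bounding the remaining terms by~\eqref{eqn:HL}, we find that
\[
H(z)/z^3\leq C+C(1+M)x_0^{-1/4}.
\]
By~\eqref{eqn:HL}, this also holds for $z\in(L/8,L]$. Choose $x_0$ so that $Cx_0^{-1/4}\leq1/2$. Maximizing over $z$ shows that $M$, and hence $H(x_0)$, is bounded by a universal constant.

Finally, let $g=\sP_{s-rx_0}f$, $k=2(H(x_0)+1)$ and $\phi=g\One{g\leq e^k}$. Since $\int g(\log g)_+\,\dd Q_0\leq k/2$, we have $\|\sP_{rx_0}\phi\|\geq\int\phi\,\dd Q_0\geq1/2$. So~\eqref{eqn:star} gives $1/4\leq C\sqrt{\alpha/a}$, that is, $a\leq C\alpha$.
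\end{proof}

\paragraph{Infinite case.}
Let $m=\infty$, so that $\beta=\alpha$. Apply Proposition~\ref{prop:octave} with $N=1,2,4,\dots$, up to $S$. There are $O(\log S)$ such values, and only $O(\ell)$ of them are below $C_1/\alpha$. Summing gives both bounds in Theorem~\ref{thm1}.

\paragraph{Finite case.}
We may assume that $\beta<1$. Let $p_*=\min_{s\leq S}p^{(s)}$ and $\Phi=\beta\min\{\ell\log S,\ \ell^2+\ell^{1/3}\log S\}$. By the infinite case, $\PP{p_*\leq k\beta}\leq Ck\Phi$ for all $k\geq1$.

Given $X$, the sum in~\eqref{eqn:pm} is $\textnormal{Binomial}(m,p^{(s)})$, and rejection requires it to be at most $\alpha m$. If $p_*>8i\beta$ for some $i\geq1$, then by Chernoff's bound this has conditional probability at most $e^{-im\beta}\leq S^{-i}$ for each $s$. A union bound over $s$ gives $S^{1-i}\leq2^{1-i}$. Hence
\[
\PP{\min_{s\leq S}p_m^{(s)}\leq\alpha}\leq\sum_{i\geq0}2^{1-i}\,\PP{p_*\leq8(i+1)\beta}\leq C\Phi,
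\]
which completes the proof of Theorem~\ref{thm1}. \qed

\subsection{Proof of Theorem~\ref{thm2}}
The next lemma, proved in Appendix~\ref{app:airy}, produces the factor $\ell^{1/3}$ on a single time scale. We will then combine about $\log S$ time scales.

\begin{lemma}\label{lem:airy}
For all sufficiently small $\gamma>0$, there exist an integer $N\asymp\log^{1/3}(1/\gamma)$, a stationary reversible Markov process $(\xi_t)_{t\geq0}$, disjoint sets $A_N,\dots,A_{2N-1}$ each of probability $\gamma$, and a set $D$ of probability at least $1-e^{-cN^3}$, with the following properties. Writing $A=\bigcup_jA_j$:
\begin{itemize}
\item[(a)] for each $j$, we have $\PP{\xi_0\in A_j,\ \xi_t\in\bigcup_{i\geq j}A_i}\leq C\gamma^2$ for all $t$ in some interval $\mathcal{T}_j\subseteq[2N,5N]$ of length $\gamma$;
\item[(b)] $\PP{\xi_0\in D,\ \xi_t\in A}\leq CN\gamma e^{-N/4}$ for $0<t\leq N/2$;
\item[(c)] $\PP{\xi_0\notin A,\ \xi_t\in A}\leq CN^3\sqrt t$ for $0<t\leq1$.
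\end{itemize}
\end{lemma}

If $S$ is below a universal constant, the hypotheses force $\alpha\geq c$. In that case, i.i.d.\ sampling with a continuous statistic already rejects with probability at least $\alpha/2$. So we may assume that $S$ is large.

\paragraph{The construction.}
Apply Lemma~\ref{lem:airy} with $\gamma=c_1\beta$, for a small universal $c_1$. Then $N$ is large and $N\asymp\ell^{1/3}$. Let
\[
d=\min\left\{\lfloor\log_{16}\sqrt S\rfloor,\ \lfloor1/(4N\gamma)\rfloor\right\},\quad\textnormal{so that}\quad dN\gamma\asymp\min\{1,\beta\ell^{1/3}\log S\}.
\]
The state consists of $d$ independent stationary coordinates $\xi^1,\dots,\xi^d$ and an independent fair coin $\zeta\in\{0,1\}$. One step of $K$ tosses the coin again and runs each coordinate $k$ for time $\epsilon_k=5N\,16^{-k}S^{-1/2}$. Halving these times gives a reversible $\pi$ with $K=\pi^2$. Define
\[
T_0=\max\{2Nk+j:\xi^k\in A_j\},\qquad T=\zeta\,T_0,
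\]
where the maximum of the empty set is $0$.

Let $G_{k,j}$ be the event that the data satisfy three conditions: $\xi^k\in A_j$; $\xi^{k+i}\notin A$ for all $i\geq1$; and $\xi^{k+i}\in D$ for $1\leq i\leq N^4$. (Only indices $k+i\leq d$ are considered.) On this event $T_0=2Nk+j$, so these events are disjoint. Moreover,
\[
\PP{G_{k,j}}\geq\gamma\big(1-dN\gamma-N^4e^{-cN^3}\big)\geq\gamma/2.
\]
Let $\mathcal{S}_{k,j}$ be the set of integers $s$ with $s\epsilon_k\in\mathcal{T}_j$. Its elements are at most $16^k\sqrt S\leq S$. It has at least $\lfloor\gamma\sqrt S/N\rfloor\geq S^{1/4}$ elements, because $\log(N/\gamma)\leq C\ell\leq C(\log S)^{3/5}$.

Fix $s\in\mathcal{S}_{k,j}$, and let $X'$ be a copy obtained after $s$ steps. On $G_{k,j}$, we can have $T_0(X')\geq T_0(X)$ only if coordinate $k$ ends in $\bigcup_{i\geq j}A_i$, or some coordinate $k+i$ with $i\geq1$ ends in $A$. The latter coordinate has run for time at most $5N16^{-i}$. We use (a) for coordinate $k$, (b) for $i\leq N^4$, and (c) for $i>N^4$. By independence of the coordinates,
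\begin{equation}\label{eqn:smallp}
\PP{T_0(X')\geq T_0(X)\mid G_{k,j}}\leq C\big(\gamma+N^5\gamma e^{-N/4}+N^44^{-N^4}\big)\leq C_2\gamma.
\end{equation}
The last step holds since $\gamma\geq e^{-CN^3}$, and $C_2$ does not depend on $c_1$.

It now suffices to show that, given $G_{k,j}$ and $\zeta=1$, the test rejects at some $s\in\mathcal{S}_{k,j}$ with probability at least $1/4$. The total Type-I error is then at least $dN\gamma/16$. We take $c_1\leq1/(64C_2)$.

\paragraph{Infinite case.}
Here $\beta=\alpha$, and the claim follows from~\eqref{eqn:smallp} and Markov's inequality.

\paragraph{Finite case.}
Let $R_s$ be the number of chains $i$ with $T_0(X_i^{(s)})\geq T_0(X)$. By~\eqref{eqn:smallp}, with conditional probability at least $1/2$, the average of $R_s$ over $\mathcal{S}_{k,j}$ is at most $2C_2\gamma m$. On this event, at least $S^{1/4}/2$ run lengths satisfy
\[
R_s\leq4C_2\gamma m\leq(\alpha m+\log S)/16.
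\]
If $\alpha m\geq\log S$, then $1+R_s\leq\alpha m$ at each of these, and the test rejects.

Otherwise $R_s\leq(\log S)/8$ at each of them. The coins of the $R_s$ chains then all equal $0$ with probability at least $S^{-1/8}$, independently over $s$ given the other coordinates. Since $S$ is large, this happens for some $s$ with probability at least $1/2$. When it does, $p_m^{(s)}=1/(m+1)\leq\alpha$. \qed

\section{Discussion}
We have shown that a mixing-free MCMC test retains Type-I error control, up to logarithmic factors, when its run length is chosen from the data, and we have identified those factors for long horizons.

\paragraph{Relation to MCMC significance tests.}
The closest work is \citet{BR}, who introduced the forward--backward condition and proved~\eqref{eqn:BR}. Other tests that need no mixing are due to \citet{BC89}, \citet{CFP} and \citet{CFMP}. In these results the run length is fixed, or is drawn independently of the data. \citet{Cowles} showed that convergence diagnostics can bias MCMC estimates. For the test~\eqref{eqn:pm}, Theorem~\ref{thm1} limits the harm done by any diagnostic that is used to choose $s$.

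\paragraph{Relation to sequential testing.}
Sequential Monte Carlo tests \citep{BC91,Gandy,FR} adapt the number of copies $m$, and the Besag--Clifford e-values of \citet{DER} accommodate sequential experiments. Adapting $s$ is a different problem, because it changes the distribution against which a single observation is ranked. A closer analogue is the repeated testing of a Gaussian mean as data accumulate, where the error is of order $\alpha\log(1/\alpha)\log S$ over long horizons, as long as this is small \citep{Armitage,Siegmund}. Our results give the same dependence on $S$ for the worst reversible chain, with the exponent $1$ replaced by $1/3$.

\paragraph{Limitations.}
The constants in our upper bounds are large, and we have not optimized them. So the results describe how the error scales, but do not give practical rejection thresholds. An analyst who can commit in advance to the grid $s\in\{1,2,4,\dots\}$ can instead apply~\eqref{eqn:BR} with a union bound. When $\log S<\ell^{5/3}$, Theorem~\ref{thm1} holds but we do not claim that it is sharp. Finally, $T$, $K$ and $m$ must be specified in advance.

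\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
We may assume that $g$ is bounded away from $0$. Indeed, the density $g^\epsilon=(1-\epsilon)g+\epsilon$ satisfies $\dd H_{g^\epsilon}\leq\dd H_g$ by~\eqref{eqn:mixture}, and the other terms in~\eqref{eqn:slow} converge as $\epsilon\to0$. Since the generator $K-I$ is bounded, all the derivatives below then exist.

Write $g_t=\sP_tg$ and $D(\sigma,t)=\KL(g_\sigma\,\|\,g_t)$. For $Z\sim Q_0$ and $Z'\sim K(\cdot\mid Z)$, let
\[
\cE(f_1,f_2)=\tfrac12\E\big[(f_1(Z)-f_1(Z'))(f_2(Z)-f_2(Z'))\big].
\]
Differentiating, we have
\begin{gather*}
\partial_tD=\cE(g_t,g_\sigma/g_t),\qquad\partial_\sigma D=-\cE\big(g_\sigma,\log(g_\sigma/g_t)\big),\\
H_g'(b-\sigma)=\cE(g_\sigma,\log g_\sigma).
\end{gather*}
We claim that for every $\theta\in\R$,
\begin{equation}\label{eqn:TUR}
\partial_tD+\theta\,\partial_\sigma D\leq\tfrac14(1-\theta)^2H_g'(b-\sigma).
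\end{equation}
This is a form of the quadratic bound behind the thermodynamic uncertainty relation \citep{Barato,Gingrich,Dechant}. We include a proof because the exact constant $1/4$ determines our exponent.

For a given pair $(Z,Z')$, write $g_\sigma(Z)=\omega e^u$, $g_\sigma(Z')=\omega e^{-u}$ and $g_t(Z)/g_t(Z')=e^{u+v}$. The contributions of this pair to the two sides of~\eqref{eqn:TUR}, divided by $\omega$, are
\[
\cosh u-\cosh v-\theta(u-v)\sinh u\qquad\textnormal{and}\qquad\tfrac12(1-\theta)^2u\sinh u.
\]
Since $x\mapsto\cosh\sqrt x$ is convex, $\cosh u-\cosh v\leq\frac{\sinh u}{2u}(u^2-v^2)$. So the first contribution is at most
\[
\frac{\sinh u}{2u}\big((1-\theta)^2u^2-(v-\theta u)^2\big),
\]
which is at most the second. This proves~\eqref{eqn:TUR}.

Now define a slow clock by $\sigma(t)=b-\sqrt{y^2+(b-t)^2}$ for $t\in[b/2,b]$, extended linearly to $[0,b/2]$ with $\sigma(0)=0$. Integrate~\eqref{eqn:TUR} along this clock with $\theta=\sigma'(t)$, and substitute $x=b-\sigma(t)$. Since $D(0,0)=0$, we obtain
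\[
2D(b-y,b)\leq\int_y^b\frac{(1-\sigma')^2}{2\sigma'}\,\dd H_g(x).
\]
For $t>b/2$, we have $\sigma'=\sqrt{1-y^2/x^2}$, so the integrand is $w(x/y)$. For $t<b/2$, we have $1\geq\sigma'\geq1-2y^2/b^2\geq7/8$, so the integrand is at most $3(y/b)^4$. Finally, by Jensen's inequality,
\[
\log\|g_b\|^2\geq\int g_{b-y}\log\frac{g_b^2}{g_{b-y}}\,\dd Q_0=H_g(y)-2D(b-y,b).
\]
Together, these bounds prove~\eqref{eqn:slow}.

For~\eqref{eqn:third}, the substitution $u=x/y$ turns the integral into $x^{-3}\int_1^\infty u^2w(u)\,\dd u$. An antiderivative of $u^2w(u)$ is
\[
\tfrac13(u^2-1)^{3/2}+\tfrac12(u^2-1)^{1/2}-\tfrac13u^3,
\]
which equals $-1/3$ at $u=1$ and tends to $0$ as $u\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:airy}}\label{app:airy}

\subsubsection{The diffusion}
We use the following standard facts about the Airy function \citep[Chapter 9]{NIST}. It solves $\Ai''(y)=y\Ai(y)$. Its zeros $-a_1>-a_2>\cdots$ satisfy $a_n\asymp n^{2/3}$ and $\int_{-a_n}^\infty\Ai^2=\Ai'(-a_n)^2$. The global maximum of $|\Ai|$ is attained in $(-a_1,0)$. Writing $\tau=-\Ai'/\Ai$, as $y\to\infty$ we have
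\[
\Ai(y)\asymp y^{-1/4}e^{-2y^{3/2}/3},\qquad\tau(y)=\sqrt y+O(1/y).
\]
On $(-a_1,\infty)$ we have $\tau'(y)=\Ai(y)^{-2}\int_y^\infty\Ai^2>0$, so $\Ai$ is log-concave there. Consequently,
\begin{equation}\label{eqn:tangent}
|\Ai(y-\lambda)|\leq\Ai(y)\,e^{\lambda\tau(y)}\quad\textnormal{for all }y\geq0,\ \lambda\in\R.
\end{equation}
For $y-\lambda>-a_1$, this is the tangent line bound. For larger $\lambda$, the right side already exceeds $\max|\Ai|$.

Let $(Y_t)$ be the diffusion on $(-a_1,\infty)$ with generator $\partial_y^2-2\tau(y)\partial_y$. Up to a time scaling, this is the process of \citet{FS}. It is the ground-state transform of $\partial_y^2-y$, it never reaches $-a_1$, and it is reversible for $\mu(\dd y)=\Ai(y)^2\dd y/\Ai'(-a_1)^2$. Let $k_t^b$ be its transition density relative to $\mu$ when it is killed at level $b$. Thus $k_t=k_t^{-a_1}$ is the density without killing. We need two estimates, both for $y,y'>\max\{b,0\}$.

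First, the Dirichlet operator $-\partial_y^2+y$ on $(b,\infty)$ has eigenfunctions $\Ai(\cdot-b-a_n)$, with eigenvalues $b+a_n\geq0$. Hence
\[
k_t^b(y,y')=\sum_ne^{-(b+a_n)t}\,\frac{\Ai'(-a_1)^2}{\Ai'(-a_n)^2}\cdot\frac{\Ai(y-b-a_n)\Ai(y'-b-a_n)}{\Ai(y)\Ai(y')}.
\]
The first fraction is at most $1$, and~\eqref{eqn:tangent} bounds the second. So
\begin{equation}\label{eqn:late}
k_t^b(y,y')\leq\sum_ne^{-(b+a_n)}\leq Ce^{-b}\quad\textnormal{if }t\geq\tau(y)+\tau(y')+1.
\end{equation}

Second, the Dirichlet Green's function of $-\partial_y^2+y+1$ on $(b,\infty)$ is
\[
\Ai(y+1)\Ai(y'+1)\int_b^{\min\{y,y'\}}\Ai(u+1)^{-2}\,\dd u.
\]
Subtract this from the same expression with $-a_1$ in place of $b$, and use~\eqref{eqn:tangent} with $\lambda=-1$. For $b\geq0$, we get
\begin{equation}\label{eqn:early}
\int_0^\infty e^{-t}(k_t-k_t^b)(y,y')\,\dd t\leq C\exp\big\{2(b+1)^{3/2}-\tau(y)-\tau(y')\big\}.
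\end{equation}
Note that $k_t-k_t^b$ is the contribution of the paths that reach level $b$.

\subsubsection{The process and the sets}
Let $N=2^R$ be the largest power of $2$ not exceeding $c_0\log^{1/3}(1/\gamma)$, for a small universal $c_0$. The state is $\xi=(Y,B_1,\dots,B_R,U)$. Under the stationary distribution its components are independent, with $Y\sim\mu$, each $B_b$ a fair bit, and $U$ uniform on $[0,1]$. Over any time interval, the bit $B_b$ is resampled if $Y$ visits $(-a_1,b]$ and is unchanged otherwise. The variable $U$ is resampled at the times of an independent Poisson process of rate $\log(1/\gamma)$. This defines a Markov process. It is reversible because the minimum of a path is unchanged by time reversal.

For $N\leq j<2N$, let $J_j=\{y:j\leq\tau(y)<j+1\}$. For large $N$, these intervals have length at least $1$ and lie in $(R,5N^2)$. Hence $\mu(J_j)\geq e^{-CN^3}\geq N\gamma$ if $c_0$ is small. Let $u_j=N\gamma/\mu(J_j)\in[\gamma,1]$, and define
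\[
A_j=\left\{Y\in J_j,\ \ \sum_{b=1}^R2^{b-1}B_b=j-N,\ \ U\leq u_j\right\},\qquad D=\{\tau(Y)\leq N/4\}.
\]
Each $A_j$ has probability $\gamma$, and $D$ has probability at least $1-e^{-cN^3}$.

\paragraph{Property (a).}
Start from any point of $A_j$, and let $t\in[2j+3,2j+4]$. For each $i$, we have $\PP{U_t\leq u_i}\leq u_i+\gamma\leq2u_i$. Let $F$ be the number of bits that have not been resampled by time $t$; these are $B_1,\dots,B_F$. Given the path of $Y$, the bits at time $t$ encode $i-N$ with probability $2^F/N$ if $2^F$ divides $i-j$, and with probability $0$ otherwise. Therefore
\[
\PP{\xi_t\in A_i}\leq\frac{2\gamma}{\mu(J_i)}\,\E\left[2^F\One{Y_t\in J_i,\ 2^F\textnormal{ divides }i-j}\right].
\]
For $i=j$, note that $F\geq b\geq1$ requires $Y$ to stay above $b$. So~\eqref{eqn:late} bounds the right side by $C\gamma(1+\sum_{b\geq1}2^be^{-b})\leq C\gamma$.

For $i=j+n$ with $n\geq1$, we need $2^F\leq n$. The path must then reach the level $b=\lfloor\log_2n\rfloor+1\leq R$. By~\eqref{eqn:early},
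\[
\int_{2j+3}^{2j+4}\PP{\xi_t\in A_{j+n}}\dd t\leq C\gamma\,n\exp\big\{2(\log_2n+2)^{3/2}-n\big\},
\]
which is summable in $n$. Averaging over the starting point shows that the inequality in (a) holds at some time $t_j\in[2j+3,2j+4]$.

For $t\in\mathcal{T}_j=[t_j,t_j+\gamma]$, the spectral theorem shows that the transition operators at times $t$ and $t_j$ differ in norm by at most $\gamma/t_j$. The probability in (a) thus changes by at most $(\gamma/t_j)\sqrt\gamma\sqrt{N\gamma}\leq\gamma^2$.

\paragraph{Property (b).}
The function $\psi(y)=\Ai(y+1)/\Ai(y)=\exp\{-\int_y^{y+1}\tau\}$ satisfies $\psi''-2\tau\psi'=\psi$. So $e^{-t}\psi(Y_t)$ is a nonnegative supermartingale. We have $\psi(Y)\leq e^{-N}$ on $A$ and $\psi(Y)\geq ce^{-N/4}$ on $D$. By reversibility and Markov's inequality,
\[
\PP{\xi_0\in D,\ \xi_t\in A}=\PP{\xi_0\in A,\ \xi_t\in D}\leq N\gamma\cdot Ce^{t-3N/4},
\]
which gives (b).

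\paragraph{Property (c).}
By reversibility, it suffices to bound $\PP{\xi_0\in A,\ \xi_t\notin A}$. To leave $A$, either $U$ must be resampled or $Y$ must leave its interval $J_j$. The first event has probability at most $t\log(1/\gamma)\leq CN^3t$. The second requires $Y_0$ to lie within $4Nt+\sqrt2\max_{u\leq t}|W_u|$ of one of the $N+1$ endpoints, where $W$ is the driving Brownian motion. Since $W$ is independent of $Y_0$ and $\mu$ has a bounded density, this has probability at most $CN^2\sqrt t$. \qed

\end{document}
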